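\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}

\title{Which linear relationships between non constant variances can be tested?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent {\em Abstract:} We find the minimax separation rate for testing any
system of linear relations between the variances and covariances of VAR
innovations, when these may change at every date. The coefficients of the
relations may be unknown, and the standardized errors have Gaussian fourth
moments. The answer is governed by the ways of writing a quartic form as a sum
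of squares. If the covariance path is bounded and otherwise free, no relation
between non constant variances alone has a uniformly consistent test, whereas a
volatility factor structure is testable at the exact rate $T^{-1/8}$. Every
testable system with given slopes has a rate $T^{-\beta}$ with $\beta$ rational.
No exponent lies strictly between $1/8$ and $1/4$, and every rational number in
$(0,1/16]$ occurs. One statistic attains all these rates and adapts to the speed
of change of the path. We also characterize the systems that admit an exact
finite sample test.

\vspace*{.4cm}\noindent {\em Keywords:} Common variance patterns; VAR models;
minimax testing; sums of squares; exact tests.

\vspace*{.4cm}\noindent {\em JEL codes:} C12; C32; C58.

\section{Introduction}
\label{intro}

Many economic series have variances that move over time (Sensier and van Dijk
(2004)). It is natural to look for linear restrictions that tie these movements
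together, as cointegration does for levels. Such restrictions underlie the
factor models of Engle, Ng and Rothschild (1990), the common volatility features
of Engle and Kozicki (1993) and Dovonon and Renault (2013), and identification
through heteroscedasticity (Rigobon (2003)). For deterministic covariance paths,
Hirukawa and Ra\"{\i}ssi (2020) test the relation
$\sigma_{2t}^2=a\sigma_{1t}^2+b$, with $a$ and $b$ given, by a wild bootstrap
cumulative sum (CUSUM) test. Sundararajan, Pipiras and Pourahmadi (2021) look
for combinations of the variables with constant variance. The tests in this
literature draw their power from persistence. The covariance has to be
predictable, or nearly constant over many neighboring dates.

In this paper we ask when the data can confirm that a relation holds at every
date, without taking persistence for granted. Hirukawa and Ra\"{\i}ssi motivate
their hypothesis by a crossplot of the squared residuals of energy and
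transportation prices, a display that ignores the order of the dates. The
following example shows the difficulty. Draw $(U_{1t},U_{2t})$ uniformly in the
unit disc, independently over $t$, and generate centered Gaussian innovations
with covariance
\begin{equation}\label{ex}
I_2+\frac12\begin{pmatrix}U_{1t}&0\\0&U_{1t}\end{pmatrix}
\qquad\mbox{or}\qquad
I_2+\frac12\begin{pmatrix}U_{1t}&U_{2t}\\U_{2t}&-U_{1t}\end{pmatrix}.
\end{equation}
In the first model the two variances are always equal. In the second, one rises
exactly when the other falls. Yet the data have the same distribution in both
models. The reason is the identity
$(\xi_1^2+\xi_2^2)^2=(\xi_1^2-\xi_2^2)^2+(2\xi_1\xi_2)^2$, see (\ref{cf}) below.

We prove that identities between sums of squares are the only obstruction to
testing, and that approximate identities determine the optimal rate. This holds
in every dimension, for every system of relations, and for known or unknown
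coefficients. In the energy example, with an unrestricted path, the bare
relation between the two variances has no uniformly consistent test. The
stronger claim that transportation inherits all its instability from energy has
one, and the smallest uniformly detectable departure is of order $T^{-1/8}$.
With $d$ variables the optimal rate can be as slow as $T^{-1/2^{d+1}}$.

The closest minimax result that we know of is due to Kotekal and Kundu (2023).
For one Gaussian series with an arbitrary variance profile and a smooth enough
mean, they obtain the rate $T^{-1/4}$ for testing constancy. The phenomena above
require at least two series. In finite Gaussian mixtures, Ho and Nguyen (2016)
link estimation rates to polynomial equations, and Taveira Blomenhofer (2023)
uses unique sum of squares representations to recover components from moments.
Here the number of distinct covariance matrices is unbounded, and our lower
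bounds apply to all tests, whether or not they use moments. Describing a rate by
a modulus of continuity follows Donoho and Liu (1991). On the algebraic side we
borrow from Hilbert (1888), Choi, Lam and Reznick (1995) and Blekherman (2012),
and fractional exponents for semidefinite systems are familiar from Sturm
(2000). Example (\ref{ex}) can also be read as a case of the mean value theorem
of \'Asgeirsson (1937).

Section \ref{main} introduces the model and states the general results. Section
\ref{illus} computes the rates for specific hypotheses. All proofs are in
Section \ref{proofs}.

\section{Testing linear relations when the covariance may change at every date}
\label{main}

We observe $X_1,\dots,X_T$ from the $d$-dimensional vector autoregression (VAR)
\begin{equation}\label{model}
X_t=\mu_0+\sum_{j=1}^pA_{0j}(X_{t-j}-\mu_0)+\Upsilon_t .
\end{equation}
The order $p$ is known, $\mu_0$ and the $A_{0j}$ are unknown, and the initial
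values are fixed and observed. Dependence on $T$ is left implicit. Let $\Sy$ be
the space of symmetric $d\times d$ matrices, with inner product
$\langle Q,R\rangle=\tr(QR)$ and dimension $N=d(d+1)/2$. Euclidean and Frobenius
norms are written $\|\cdot\|$.

\bigskip
\noindent\textbf{Assumption A0: Stable conditional mean.}\\
The polynomial $\det(I_d-\sum_{j=1}^pA_{0j}z^j)$ has no root with $|z|\le1$.

\bigskip
\noindent\textbf{Assumption A1: Covariance path and errors.}\\
We have $\Upsilon_t=H_t\epsilon_t$, where:\\
(i) The $H_t$ are deterministic, the eigenvalues of $\Sigma_t=H_tH_t'$ lie in
$[1/\lambda,\lambda]$ for a fixed $\lambda\ge2$, and
$T^{-1}\sum_{t=2}^T\|\Sigma_t-\Sigma_{t-1}\|^2\le\delta^2$.\\
(ii) The $\epsilon_t$ are iid with mean zero and covariance $I_d$. Moreover
$E(\xi'\epsilon_t)^4=3\|\xi\|^4$ for all $\xi\in\R^d$, and
$E\|\epsilon_t\|^8\le m_8$, where $m_8$ is large enough to allow the Gaussian
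law.

\bigskip
The number $\delta$ bounds the typical change from one date to the next, and may
depend on $T$. At $\delta=\delta_0:=\lambda\sqrt d$ it imposes nothing, and we
call the path \emph{unrestricted}. For a given $T$, any such path is the trace
of a piecewise Lipschitz function with finitely many pieces. A H\"older path
with exponent $s$ allows $\delta$ of order $T^{-s}$. We treat the range
$T^{-1/4}\le\delta\le\delta_0$. At its lower end all hypotheses turn out to have
the same rate. Slower paths belong to classical nonparametric testing (Ingster
and Suslina (2003)), and we do not seek their optimal rates. Some knowledge of
the error law, as in (ii), is indispensable, since otherwise independent draws
of $H_t$ could be absorbed into $\epsilon_t$.

A system of linear relations states that $\langle M,\Sigma_t\rangle$ does not
depend on $t$, for certain matrices $M$. Equivalently the path stays in a
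translate of a proper subspace $\cL\subset\Sy$, the orthogonal complement of
these matrices. For instance $\sigma_{2t}^2=a\sigma_{1t}^2+b$, with $b$ free,
corresponds to $\cL=\{Q:Q_{22}=aQ_{11}\}$. To allow unknown slopes, let $\cF$ be
any nonempty family of proper subspaces of the same dimension. Write $Q^\perp$
for the projection of $Q$ on $\cL^\perp$, and put
$$\Delta_\cL^2=\frac1T\sum_{t=1}^T\|(\Sigma_t-\bar\Sigma)^\perp\|^2,
\qquad\bar\Sigma=\frac1T\sum_{t=1}^T\Sigma_t .$$
Among the paths allowed by {\bf A1}, we test
$$H_0:\ \Delta_\cL=0\ \mbox{ for some }\cL\in\cF
\qquad\mbox{against}\qquad
H_1(\rho):\ \Delta_\cL\ge\rho\ \mbox{ for all }\cL\in\cF .$$

From now on $Q\in\Sy$ is identified with the quadratic form $Q(\xi)=\xi'Q\xi$.
Thus $\Sigma_t(\xi)$ is the variance of the combination $\xi'\Upsilon_t$.
\emph{Expressions such as $Q^2$ and $QR$ denote products of forms, not of
matrices.} Quartic forms are given the norm $|f|=\max_{\|\xi\|=1}|f(\xi)|$. Let
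$\cC_\cL$ be the cone of finite sums $\sum_jL_j^2$ with $L_j\in\cL$, and define
\begin{equation}\label{omega}
\omega_\cL(\eta)=\sup\Big\{\sum_i\|Q_i^\perp\|^2:\ \sum_i\|Q_i\|^2\le1,\ \
\dist\Big(\sum_iQ_i^2,\cC_\cL\Big)\le\eta\Big\},
\end{equation}
where $(Q_i)$ ranges over finite lists in $\Sy$. This measures how far from
$\cL$ some forms can be while their squares nearly add up to a sum of squares
from $\cL$. Set
$$\omega_\cF=\sup_{\cL\in\cF}\omega_\cL,\qquad
\eta_T=\frac1{\delta^2\sqrt T},\qquad
\rho_T=\delta\,\omega_\cF(\eta_T)^{1/2}.$$

We now define the test. Let $\hat\Upsilon_t$ be the least squares residuals of
(\ref{model}), let $W_t=\hat\Upsilon_t\hat\Upsilon_t'$, and let $\bar W$ be the
average of the $W_t$. Put
$$\hat f=\frac1T\sum_{t=2}^T\Big(\frac{W_t^2+W_{t-1}^2}3-2W_tW_{t-1}\Big),\qquad
\hat q_\cL=\frac1T\sum_{t=2}^T\langle W_t^\perp,W_{t-1}^\perp\rangle
-\|\bar W^\perp\|^2 .$$
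The autocovariance $\hat q_\cL$ responds to persistent departures from the
relations. The quartic form $\hat f$ estimates
$T^{-1}\sum_t(\Sigma_t-\Sigma_{t-1})^2$ and responds to short lived ones. Our
statistic, which does not involve $\delta$, is
$$S=\sqrt T\,\inf_{\cL\in\cF}\max\big\{\hat q_\cL,\ \dist(\hat f,\cC_\cL)\big\}.$$

\begin{theorem}\label{rate}
Assume {\bf A0} and {\bf A1}, and let $0<\alpha<1/2$. There are positive
constants $K,c,C$, depending only on $\alpha,d,p,\lambda,m_8$, and an integer
$T_0$, which may also depend on the parameters and initial values in
(\ref{model}), such that the following holds for all $T\ge T_0$, all
$\delta\in[T^{-1/4},\delta_0]$ and all $\cF$.
\begin{itemize}
\item[(i)] $P(S>K)\le\alpha$ under $H_0$, and $P(S>K)\ge1-\alpha$ under
$H_1(C\rho_T)$.
\item[(ii)] Let the errors be Gaussian. Any test with rejection probability at
most $\alpha$ throughout $H_0$ has power at most $2\alpha$ at some path in
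$H_1(c\rho_T)$. This is so even if the parameters in (\ref{model}) are known.
\end{itemize}
\end{theorem}

Hence $\rho_T$ is the minimax separation rate, and moments of order higher than
four never improve it. The rate with unknown slopes is the supremum of the rates
with known slopes. It remains to understand $\omega_\cL$. Define
$$\overline\cL=\Big\{Q\in\Sy:\ Q^2+\sum_iR_i^2\in\cC_\cL\
\mbox{ for some finite list $(R_i)$ in }\Sy\Big\}.$$
We write $\asymp$ for equality up to positive constant factors.

\begin{theorem}\label{class}
Let $\cL$ be a proper subspace of $\Sy$. There is a rational number
$\gamma=\gamma(\cL)\in[0,1]$ such that $\omega_\cL(\eta)\asymp\eta^\gamma$ on
$(0,1]$. For $\cF=\{\cL\}$ we therefore have
$$\rho_T\asymp\delta^{1-\gamma}\,T^{-\gamma/4}.$$
\begin{itemize}
\item[(i)] The set $\overline\cL$ is a subspace containing $\cL$, and $\gamma>0$
if and only if $\overline\cL=\cL$.
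\item[(ii)] We have $\gamma=1$ if and only if some linear functional $\ell$ on
quartic forms satisfies $\ell(Q^2)=0$ for $Q\in\cL$ and $\ell(Q^2)>0$ for
$Q\notin\cL$. Otherwise $\gamma\le1/2$.
\item[(iii)] If $\cL=\{Q:Q(v_1)=\dots=Q(v_n)=0\}$ for some vectors $v_i$, then
$\gamma=1$. The converse holds when $d\le3$.
\end{itemize}
\end{theorem}

For unrestricted paths, a test that is uniformly consistent against $H_1(\rho)$
exists for every fixed $\rho>0$ exactly when $\overline\cL=\cL$. We then call
the system \emph{testable}. With at most three variables, the best rate
$T^{-1/4}$ is reserved for hypotheses stating that some combinations of the
variables have constant variance.

The failure of testability is not confined to a few least favorable paths. For a
law $\mu$ on positive definite matrices, let $P_\mu$ be the law of a centered
Gaussian vector whose covariance is drawn from $\mu$. The next result shows that
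$\overline\cL$ describes exactly the relations that $P_\mu$ identifies.

\begin{proposition}\label{ident}
Let $\mu$ have bounded support contained in $\Sigma_0+\cL$.
\begin{itemize}
\item[(i)] If $P_\nu=P_\mu$, then $\nu$ is carried by $\Sigma_0+\overline\cL$.
\item[(ii)] Suppose that $\mu$ has a density on $\Sigma_0+\cL$ which is bounded
away from zero on some nonempty relatively open set. Then $P_\nu=P_\mu$ for some
$\nu$ whose support has affine hull $\Sigma_0+\overline\cL$.
\end{itemize}
\end{proposition}

We turn to finite samples. Hirukawa and Ra\"{\i}ssi (2020) remark that their
bootstrap with Rademacher weights is exact if the summands of the CUSUM are
observed and symmetric. We can say which relations allow an exact test of any
kind. Suppose that the innovations are observed and Gaussian, and that the path
is unrestricted. Specify the intercepts as well, so that the null hypothesis is
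$\Sigma_t\in\Sigma_0+\cL$ for all $t$, where $\Sigma_0$ has its eigenvalues in
$(1/\lambda,\lambda)$. A possibly randomized test is \emph{exact} if its
rejection probability equals $\alpha$ at every null path. It is \emph{trivial}
if this holds at every path.

\begin{theorem}\label{exact}
Let $T\ge1$ and $0<\alpha<1/2$. A nontrivial exact test exists if and only if
$\cL^\perp$ contains a nonzero matrix $uu'-vv'$ with $u,v\in\R^d$.
\end{theorem}

The condition says that the system implies $\Sigma_t(u)=\Sigma_t(v)+b$, where we
may take $b\ge0$ after exchanging $u$ and $v$. With independent standard normal
draws $w_t$, the variables
\begin{equation}\label{zeta}
\zeta_t=(u'\Upsilon_t)^2-(v'\Upsilon_t+\sqrt b\,w_t)^2
\end{equation}
are then independent and symmetric, by the observation of Pitman (1939). The
Rademacher CUSUM test applied to them, with ties broken at random, is exact. So
$\sigma_{2t}^2=a\sigma_{1t}^2+b$ has a nontrivial exact test for every intercept
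when $a\ge0$, and has none when $a<0$. A single relation involving three or more
variances never has one. The condition of Theorem \ref{exact} is the familiar
criterion for failure of real phase retrieval (Wang and Xu (2019)).

\section{Illustrations}
\label{illus}

We first consider hypotheses used in applied work, and then two phenomena that
appear in larger systems. The illustrations are analytical. We have not
optimized the critical value $K$, and we report no simulations.

\subsection{Common variance patterns and their sources}

\begin{proposition}\label{applied}
\begin{itemize}
\item[(i)] Suppose that the relations involve only the variances
$\sigma_{1t}^2,\dots,\sigma_{dt}^2$. Then $\gamma=1$ if the system is equivalent
to the constancy of some of them, and $\gamma=0$ in all other cases.
\item[(ii)] If $\cL$ contains a positive definite matrix, then
$\overline\cL=\Sy$ and $\gamma=0$.
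\item[(iii)] Let $1\le m<d$, and consider the hypothesis
$\Sigma_t=\Omega+\Lambda D_t\Lambda'$. Here $\Lambda$ is $d\times m$ of rank
$m$, and the symmetric matrices $\Omega$ and $D_t$ are free. Whether $\Lambda$
is known or not, $\rho_T\asymp\delta^{1/2}T^{-1/8}$.
\end{itemize}
\end{proposition}

By (i), the relation $\sigma_{2t}^2=a\sigma_{1t}^2+b$ with $a\neq0$ can be
confirmed only up to the order $\delta$ of the one period changes. This does not
contradict the consistency of the CUSUM test, which concerns one fixed piecewise
Lipschitz alternative. Part (ii) covers a common scale factor. It also covers
the structural VAR with a constant impact matrix and $d\ge2$ uncorrelated
heteroscedastic shocks.

For (iii), return to the energy and transportation innovations. Suppose that
$\Upsilon_{2t}=\theta\Upsilon_{1t}+e_t$ for some unknown $\theta$, where the
variance of $e_t$ and its covariance with $\Upsilon_{1t}$ are constant. This is
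the case $\Lambda=(1,\theta)'$, and it implies
$\sigma_{2t}^2=\theta^2\sigma_{1t}^2+b$. It is testable without any persistence,
at the rate $T^{-1/8}$.

Linear changes of variables do not affect $\gamma$. For $d=2$, every nonzero
proper subspace of $\Sy$ is spanned by, or orthogonal to, a single matrix.
Sorting these matrices by signature gives the complete list in Table \ref{tab}.

\subsection{Larger systems}

Suppose that each of four variables is the sum of its own shock and a common
shock. The five shocks are uncorrelated, and their variances move subject to a
constant total. With $x_i=\xi_i$ for $i\le4$ and $x_5=-(\xi_1+\dots+\xi_4)$, the
path moves along
\begin{equation}\label{five}
\cL=\Big\{\sum_{i=1}^5c_ix_i^2:\ \sum_{i=1}^5c_i=0\Big\}.
\end{equation}

\begin{proposition}\label{exotic}
The forms in (\ref{five}) have no common real zero other than the origin, and
$\gamma(\cL)=1$.
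\end{proposition}

This system forces no combination of the variables to have constant variance,
and it is still testable at the best rate. The restriction $d\le3$ in Theorem
\ref{class}(iii) is therefore sharp.

The last result produces slow rates. Its midpoint condition is modeled on the
mediated sets of Reznick (1989).

\begin{proposition}\label{slow}
Let $d\ge2$, and let $0=a_1<\dots<a_d$ be integers such that each $a_i$ with
$1<i<d$ is the midpoint of two others. Consider the system stating that
$\sum_{a_i+a_j=w}(\Sigma_t)_{ij}$ is constant in $t$ for every $w<2a_d$. Then
$$\gamma=\frac{a_d-a_{d-1}}{2a_d}.$$
\end{proposition}

The list $0,1,\dots,n-j,n$ with $1\le j\le n/2$ gives $\gamma=j/(2n)$. So for
unrestricted paths every rational $\beta\in(0,1/16]$ occurs in a minimax rate
$T^{-\beta}$. The choice $a_d=2^{d-2}$, with $a_i=2^{d-2}-2^{d-1-i}$ for $i<d$,
gives the rate $T^{-1/2^{d+1}}$. For $d\ge3$ we do not know whether this is the
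slowest rate of a testable system.

\section{Proofs}
\label{proofs}

We begin with four elementary facts. First, for $\xi$ uniform on the unit
sphere, $EQ(\xi)^2=\{2\|Q\|^2+(\tr Q)^2\}/\{d(d+2)\}$. Hence
\begin{equation}\label{trace}
\Big|\sum_iQ_i^2\Big|\le\sum_i\|Q_i\|^2\le\frac{d(d+2)}2\Big|\sum_iQ_i^2\Big|.
\end{equation}
Second, the sums in (\ref{omega}) and the span of the $Q_i$ depend only on the
operator $R\mapsto\sum_i\langle Q_i,R\rangle Q_i$ on $\Sy$. By the spectral
theorem, every list may be replaced by one with exactly $N$ terms. Together with
(\ref{trace}), this shows that $\cC_\cL$ is closed and that the supremum in
(\ref{omega}) is attained. Third, taking a single form in $\cL^\perp$, and
rescaling lists, we get
\begin{equation}\label{scale}
\min(\eta,1)\le\omega_\cL(\eta)\le1,\qquad
\omega_\cL(a\eta)\le a\,\omega_\cL(\eta)\quad(a\ge1).
\end{equation}

Fourth, let $U$ be uniform on the unit ball of $\R^N$. Given $U$, let $\Upsilon$
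be centered Gaussian with covariance $B+h\sum_{i=1}^NU_iQ_i$, assumed positive
definite. By rotation invariance, $\sum_iU_iQ_i(\xi)$ has the law of
$U_1\{\sum_iQ_i(\xi)^2\}^{1/2}$. Therefore
\begin{equation}\label{cf}
Ee^{\mathrm{i}\xi'\Upsilon}=e^{-B(\xi)/2}\,\Psi\Big(h^2\sum_iQ_i(\xi)^2\Big),
\qquad\Psi(w)=\sum_{n\ge0}\frac{E(U_1^{2n})}{4^n(2n)!}\,w^n .
\end{equation}
The whole law of $\Upsilon$ thus depends on the list only through $\sum_iQ_i^2$.
The same computation applies to the disc in (\ref{ex}). The function $\Psi$ is
entire, and a termwise comparison gives
$|\Psi'(w)|\le\cosh(|w|^{1/2})\le\exp(|w|^{1/2})$.

\bigskip
\noindent{\bf Proof of Theorem \ref{rate}(i).}\quad All stochastic orders below
are uniform under {\bf A1}. For large $T$, the constants in the $O_p$ terms
depend only on $d,p,\lambda,m_8$.

We first control the residuals. Put $Z_t=(1,X_{t-1}',\dots,X_{t-p}')'$,
$\hat\Gamma=T^{-1}\sum_tZ_tZ_t'$, $\Gamma=E\hat\Gamma$ and
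$G=T^{-1/2}\sum_tZ_t\Upsilon_t'$. By {\bf A0}, $X_t$ is a bounded deterministic
term plus a moving average of the innovations with geometrically decreasing
coefficients. So the entries of $\hat\Gamma$ have variance $O(1/T)$. For $t>p$,
the vector $(X_{t-1},\dots,X_{t-p})$ is a fixed invertible linear image of
$(\Upsilon_{t-1},\dots,\Upsilon_{t-p})$ plus an independent term. So the
eigenvalues of $\Gamma$ are bounded away from zero. With probability tending to
one we then have $\hat\Gamma\ge\Gamma/2$, and
$$\sum_t\|\hat\Upsilon_t-\Upsilon_t\|^2=\tr(G'\hat\Gamma^{-1}G)
\le2\tr(G'\Gamma^{-1}G).$$
The terms of $G$ are martingale differences, so
$E\tr(G'\Gamma^{-1}G)\le\lambda d(dp+1)$. The left side is therefore $O_p(1)$.

Let $Y_t=(\Upsilon_t',\Upsilon_{t-1}')'$, and let $Y_t+r_t$ be the same vector
built from residuals. A monomial of degree at most four in $Y_t$ is a
1-dependent sequence with bounded variance. Its time average is thus within
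$O_p(T^{-1/2})$ of its expectation. Using residuals changes this average by at
most a constant times
$$\frac1T\sum_t\|r_t\|(1+\|Y_t\|+\|r_t\|)^3
\le\Big(\frac1T\sum_t\|r_t\|^2\Big)^{1/2}
\Big(\frac1T\sum_t(1+\|Y_t\|+\|r_t\|)^6\Big)^{1/2},$$
which is also $O_p(T^{-1/2})$. Now put
$$f=\frac1T\sum_{t=2}^T(\Sigma_t-\Sigma_{t-1})^2,\qquad
V_\cL=\frac1T\sum_{t=2}^T\|(\Sigma_t-\Sigma_{t-1})^\perp\|^2 .$$
By {\bf A1}(ii), $E(\xi'\Upsilon_t)^4=3\Sigma_t(\xi)^2$. Expanding the squares
in $V_\cL$ gives
$$\frac1T\sum_{t=2}^T\langle\Sigma_t^\perp,\Sigma_{t-1}^\perp\rangle
-\|\bar\Sigma^\perp\|^2=\Delta_\cL^2-\tfrac12V_\cL+O(1/T).$$
The statistics $\hat f$ and $\hat q_\cL$ are polynomials in finitely many
averages of the above kind, with coefficients bounded uniformly in $\cL$. Hence
there is $K\ge1$ such that, for large $T$, with probability at least $1-\alpha$,
\begin{equation}\label{event}
|\hat f-f|\le\frac K{\sqrt T},\qquad
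\sup_\cL\big|\hat q_\cL-\Delta_\cL^2+\tfrac12V_\cL\big|\le\frac K{\sqrt T}.
\end{equation}

Assume (\ref{event}). Under $H_0$, some $\cL\in\cF$ has $f\in\cC_\cL$ and
$\Delta_\cL=V_\cL=0$, so $S\le K$. Conversely, if $S\le K$, then some
$\cL\in\cF$ satisfies
$$\dist(f,\cC_\cL)\le3KT^{-1/2},\qquad
\Delta_\cL^2\le\tfrac12V_\cL+3KT^{-1/2}.$$
Insert the list $Q_t=(\Sigma_t-\Sigma_{t-1})/(\delta\sqrt T)$ in (\ref{omega}).
With (\ref{scale}) this gives
$V_\cL\le\delta^2\omega_\cL(3K\eta_T)\le3K\rho_T^2$. Since $\eta_T\le1$,
(\ref{scale}) also gives $T^{-1/2}=\delta^2\eta_T\le\rho_T^2$. Thus
$\Delta_\cL^2<5K\rho_T^2$, and the claim holds with $C=\sqrt{5K}$.\qed

\bigskip
\noindent{\bf Proof of Theorem \ref{rate}(ii).}\quad Here $C_1,C_2,\dots$ and
$c_1,c_2$ are positive constants that depend only on $d$ and $\lambda$. Choose
$\cL\in\cF$, forms $Q_1,\dots,Q_N\in\Sy$ and forms $L_1,\dots,L_N\in\cL$ such
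that, with $f_1=\sum_iQ_i^2$ and $f_0=\sum_iL_i^2$,
$$\sum_i\|Q_i\|^2\le1,\qquad|f_1-f_0|\le\eta_T,\qquad
\sum_i\|Q_i^\perp\|^2\ge\tfrac12\omega_\cF(\eta_T).$$
By (\ref{trace}), $|f_1|\le1$, $|f_0|\le2$ and $\sum_i\|L_i\|^2\le d(d+2)$.

\emph{Two random paths.} Let $E_1,\dots,E_k$ be an orthonormal basis of $\cL$.
Split the dates into consecutive blocks numbered $0,\dots,k$, whose lengths
differ by at most one. For $1\le j\le k$, let $b_{tj}$ indicate that $t$ is in
block $j$. For a small $\kappa>0$, put $B_t=I_d+\kappa\sum_jb_{tj}E_j$. With
$U_t$ iid uniform on the unit ball of $\R^N$, define
$$\Sigma_t^{(0)}=B_t+\kappa\delta\sum_iU_{ti}L_i,\qquad
\Sigma_t^{(1)}=B_t+\kappa\delta\sum_iU_{ti}Q_i .$$
The path $B_t$ has only $k$ jumps, and $1/T\le\delta^2\le\delta_0^2$. So if
$\kappa$ is small in terms of $d$ and $\lambda$, both paths always satisfy
{\bf A1}(i) and have eigenvalues in $[5/6,7/6]$. The first always satisfies
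$H_0$.

\emph{Separation.} The empirical covariance matrix of the vectors
$(b_t,U_t)\in\R^{k+N}$ converges in probability to a positive definite matrix
that depends only on $k$ and $N$. With probability tending to one it is
therefore at least $c_1I$. Let $P_\cM$ be the orthogonal projection on
$\cM^\perp$. On this event the second path satisfies, for every $\cM\in\cF$,
$$\Delta_\cM^2\ge c_1\kappa^2\Big(\sum_j\|P_\cM E_j\|^2
+\delta^2\sum_i\|P_\cM Q_i\|^2\Big).$$
Since $\dim\cM=\dim\cL$, we have
$\sum_j\|P_\cM E_j\|^2=\frac12\|P_\cM-P_\cL\|^2$. Moreover
$$\sum_i\|P_\cL Q_i\|^2\le2\|P_\cM-P_\cL\|^2+2\sum_i\|P_\cM Q_i\|^2 .$$
As $\delta\le\delta_0$ and $\delta_0\ge1$, it follows that
$\Delta_\cM^2\ge c_1\kappa^2\rho_T^2/(8\delta_0^2)=:c^2\rho_T^2$. So for large
$T$ the second path lies in $H_1(c\rho_T)$ with probability at least $3/4$.

\emph{Closeness of the two laws.} After averaging over the $U_t$, the
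innovations are independent in both models. Fix $t$, and let $\pi_0,\pi_1$ be
the two densities of $\Upsilon_t$. By (\ref{cf}), their characteristic functions
extend to the entire functions
$$\phi_j(z)=e^{-B_t(z)/2}\,\Psi\big(\kappa^2\delta^2f_j(z)\big),\qquad
z=\xi+\mathrm{i}y\in\mathbb{C}^d .$$
Any quartic form $g$ satisfies $|g(z)|\le C_1|g|\,\|z\|^4$. Using the bound on
$\Psi'$, the inequality $\|B_t-I_d\|\le\kappa$ and $\delta^2\eta_T=T^{-1/2}$, we
obtain
\begin{align*}
|\phi_1(z)-\phi_0(z)|
&\le\frac{C_1\kappa^2}{\sqrt T}\|z\|^4
\exp\big(-\tfrac12\|\xi\|^2+\tfrac12\|y\|^2+C_2\kappa\|z\|^2\big)\\
&\le\frac{C_3\kappa^2}{\sqrt T}\exp\big(-0.45\|\xi\|^2+0.55\|y\|^2\big),
\end{align*}
provided $C_2\kappa\le0.04$. This bound allows us to move the Fourier inversion
integral at $x\in\R^d$ to the contour $y=-x$. There
$|e^{-\mathrm{i}x'z}|=e^{-\|x\|^2}$, so
$$|\pi_1(x)-\pi_0(x)|\le C_4\kappa^2T^{-1/2}e^{-0.45\|x\|^2}.$$
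The eigenvalue bounds give $\pi_0(x)\ge c_2e^{-0.6\|x\|^2}$. Hence
$\int(\pi_1-\pi_0)^2/\pi_0\le C_5\kappa^4/T$. The chi-square divergence between
the two laws of $(\Upsilon_1,\dots,\Upsilon_T)$ is then at most
$\exp(C_5\kappa^4)-1$. Choose $\kappa$ so small that their total variation
distance is at most $\alpha/2$.

The data are the same function of the innovations in both models. A test of
level $\alpha$ thus has average power at most $3\alpha/2$ over the second random
path. Conditionally on that path lying in $H_1(c\rho_T)$, its average power is
at most $2\alpha$.\qed

\bigskip
\noindent{\bf Proof of Theorem \ref{class}.}\quad Since lists of length $N$
suffice, $\omega_\cL$ is semialgebraic by the Tarski--Seidenberg theorem. A
positive semialgebraic function on $(0,1]$ is asymptotic at zero to a positive
multiple of $\eta^\gamma$ with $\gamma$ rational, by its Puiseux expansion (see
Bochnak, Coste and Roy (1998)). By (\ref{scale}), $0\le\gamma\le1$ and
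$\omega_\cL(\eta)\asymp\eta^\gamma$ on all of $(0,1]$.

(i) The set $\overline\cL$ contains $\cL$ and is stable under scalar
multiplication. If $Q,R\in\overline\cL$, add the two defining identities and use
$Q^2+R^2=\frac12(Q+R)^2+\frac12(Q-R)^2$ to get $Q+R\in\overline\cL$. By
compactness, $\omega_\cL(\eta)\to\omega_\cL(0)$ as $\eta\downarrow0$. So
$\gamma>0$ if and only if $\omega_\cL(0)=0$, and this means $\overline\cL=\cL$.

(ii) Suppose that $\ell$ exists. The quadratic form $Q\mapsto\ell(Q^2)$ is
positive semidefinite with kernel $\cL$, so $\ell(Q^2)\ge a\|Q^\perp\|^2$ for
some $a>0$. Since $\ell$ vanishes on $\cC_\cL$, we get
$\omega_\cL(\eta)\le\|\ell\|\eta/a$. Thus $\gamma=1$.

Suppose that no such $\ell$ exists. Let $\mathcal I$ be the linear span of the
products $LR$ with $L\in\cL$ and $R\in\Sy$. Consider the compact convex set
$$\mathcal K=\Big\{\sum_iQ_i^2:\ Q_i\in\cL^\perp,\ \sum_i\|Q_i\|^2=1\Big\}.$$
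If $\mathcal K$ and $\mathcal I$ were disjoint, some linear functional would
vanish on $\mathcal I$ and be positive on $\mathcal K$. It would have the
excluded property, because $Q^2-(Q^\perp)^2\in\mathcal I$. Hence an element of
$\mathcal K$ can be written $\sum_iQ_i^2=\sum_jL_jR_j$ with $L_j\in\cL$. For
$0<\tau\le1$,
$$\sum_i(\tau Q_i)^2+\sum_j\big(L_j-\tfrac12\tau^2R_j\big)^2
=\sum_jL_j^2+\tfrac14\tau^4\sum_jR_j^2 .$$
The list on the left is bounded, and its squared distances to $\cL$ add up to at
least $\tau^2$. After rescaling it by a constant we find
$\omega_\cL(\tau^4)\ge a\tau^2$ for some $a>0$. Thus $\gamma\le1/2$.

(iii) For the first claim take $\ell(f)=\sum_if(v_i)$. For the converse, let
$d\le3$ and let $\ell$ be as in (ii). Hilbert (1888) proved that every
nonnegative quartic form in at most three variables is a sum of squares of
quadratic forms. So $\ell$ is nonnegative on all nonnegative quartic forms. The
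convex cone generated by evaluations at unit vectors is closed, because these
evaluations form a compact set and all take the value one at $\|\xi\|^4$. By
separation, $\ell$ belongs to this cone. Hence $\ell(f)=\sum_{i=1}^nf(v_i)$ for
some vectors $v_i$, and $\cL=\{Q:\sum_iQ(v_i)^2=0\}$.\qed

\bigskip
\noindent{\bf Proof of Proposition \ref{ident}.}\quad (i) The second and fourth
moments of $\xi'\Upsilon$ determine the mean and variance of $\Sigma(\xi)$. So
$\mu$ and $\nu$ have the same mean, which lies in $\Sigma_0+\cL$. They also
give the same quartic form $\xi\mapsto\operatorname{Var}\Sigma(\xi)$.
Diagonalizing their covariance operators yields $\sum_iQ_i^2=\sum_iL_i^2$, where
$L_i\in\cL$ and $\nu$ is carried by its mean plus the span of the $Q_i$. Each
$Q_i$ belongs to $\overline\cL$ by definition.

(ii) Adding finitely many identities and reducing to $N$ terms, we obtain
$\sum_iQ_i^2=\sum_iL_i^2$ where the $Q_i$ span $\overline\cL$ and the $L_i$ span
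$\cL$. Take a positive definite $B$ in the given open set, and a small $h>0$.
Let $\mu_1$ and $\nu_1$ be the laws of $B+h\sum_iU_iL_i$ and $B+h\sum_iU_iQ_i$.
By (\ref{cf}), $P_{\mu_1}=P_{\nu_1}$. The law $\mu_1$ has a bounded density on
$\Sigma_0+\cL$ supported in the open set, so $\mu\ge a\mu_1$ for some $a>0$. The
probability measure $\nu=\mu-a\mu_1+a\nu_1$ has the required properties.\qed

\bigskip
\noindent{\bf Proof of Theorem \ref{exact}.}\quad Suppose that $u,v$ exist.
Under the null, the two variables squared in (\ref{zeta}) are centered and
jointly Gaussian with equal variances. They are exchangeable, so $\zeta_t$ is
symmetric. The test that rejects with probability
$\alpha(1+\operatorname{sign}\zeta_1)$ is therefore exact. In general $\zeta_1$
is the product of two centered jointly Gaussian variables with covariance
$\Sigma_1(u)-\Sigma_1(v)-b$. When this is nonzero, so is
$E\operatorname{sign}\zeta_1$. The test is thus nontrivial.

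Now suppose that no such $u,v$ exist, and first let $T=1$. Let $\varphi(x)$ be
the rejection probability of an exact test given $\Upsilon_1=x$, and let $g$ be
the even part of $\varphi-\alpha$. Since $g$ is bounded, its Fourier transform
$\hat g$ is an even tempered distribution. For a basis $E_1,\dots,E_k$ of $\cL$,
put $\Phi(\xi)=(E_1(\xi),\dots,E_k(\xi))'$. The function
$$z\longmapsto\big\langle\hat g,\ \exp\{-\tfrac12\Sigma_0(\cdot)
-\tfrac12z'\Phi(\cdot)\}\big\rangle$$
is holomorphic on the convex set of $z\in\mathbb{C}^k$ for which
$\Sigma_0+\sum_j(\operatorname{Re}z_j)E_j$ is positive definite. By exactness it
vanishes for small real $z$, hence identically. Take $z=-2\mathrm{i}y$ and
integrate over $y\in\R^k$ against a Schwartz function. This is legitimate
because the Schwartz seminorms of the exponential grow polynomially in $y$. By
Fourier inversion,
\begin{equation}\label{annih}
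\big\langle\hat g,\ e^{-\Sigma_0(\cdot)/2}\,F\circ\Phi\big\rangle=0
\qquad\mbox{for all }F\in C_c^\infty(\R^k).
\end{equation}

If $\Phi(u)=\Phi(v)$, then $uu'-vv'\in\cL^\perp$, so $u=\pm v$. In particular
$\|\Phi(\xi)\|\asymp\|\xi\|^2$. If the differential of $\Phi$ at $u\ne0$
vanishes in the direction $v$, then $\Phi(u+v)=\Phi(u-v)$, which forces $v=0$.
So $\Phi$ induces a proper injective immersion, that is a closed embedding, of
$(\R^d\setminus\{0\})/\pm$ into $\R^k\setminus\{0\}$. Consequently every even
function in $C_c^\infty(\R^d\setminus\{0\})$ has the form appearing in
(\ref{annih}). Thus $\hat g$ is supported at the origin, and $g$ is almost
everywhere a polynomial. Being bounded it is constant, and by exactness it is
zero. Hence $E\varphi=\alpha$ for every covariance matrix.

For general $T$, suppose that $E\varphi=\alpha$ whenever
$\Sigma_t,\dots,\Sigma_T$ satisfy the null, whatever the earlier covariances.
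Apply the case $T=1$ to $x\mapsto E(\varphi\mid\Upsilon_t=x)$. This removes the
restriction on $\Sigma_t$. By induction on $t$ the test is trivial.\qed

\bigskip
\noindent{\bf Proof of Proposition \ref{applied}.}\quad (i) Here $\cL$ contains
all $\xi_i\xi_j$ with $i\neq j$, and hence the diagonal part of each of its
elements. For $D=\sum_ic_i\xi_i^2\in\cL$ we have
$$D^2+2\sum_{i<j}|c_ic_j|(\xi_i\xi_j)^2
=\sum_i(c_i\xi_i^2)^2+2\sum_{i<j}(|c_ic_j|+c_ic_j)(\xi_i\xi_j)^2 .$$
So $\xi_i^2\in\overline\cL$ whenever $c_i\ne0$. If $\gamma>0$, then
$\overline\cL=\cL$, and therefore $\cL=\{Q:Q_{ii}=0\mbox{ for }i\in J\}$ for
some set $J$. For such a space $\gamma=1$ by Theorem \ref{class}(iii).

(ii) After a linear change of variables, $\cL$ contains $\sum_i\xi_i^2$. Its
square is $\sum_{i,j}(\xi_i\xi_j)^2$, so every monomial belongs to
$\overline\cL$.

(iii) The spaces $\{\Lambda D\Lambda'\}$ are images of one another under
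orthogonal changes of variables, so they have the same modulus. We may thus
write $\xi=(u,v)\in\R^m\times\R^{d-m}$ and let $\cL$ be the forms in $u$ alone.
Take a list admissible in (\ref{omega}), with $\eta\le1$. Split
$Q_i=Q_{i0}+Q_{i1}+Q_{i2}$ according to the degree in $v$. The parts of
$\sum_iQ_i^2$ of degrees four and two in $v$ satisfy
$$\Big|\sum_iQ_{i2}^2\Big|=O(\eta),\qquad
\Big|\sum_iQ_{i1}^2+2\sum_iQ_{i0}Q_{i2}\Big|=O(\eta).$$
By (\ref{trace}), the first bound gives $\sum_i\|Q_{i2}\|^2=O(\eta)$. With the
Cauchy--Schwarz inequality, the second then gives
$\sum_i\|Q_{i1}\|^2=O(\eta^{1/2})$. Hence $\gamma\ge1/2$. A functional $\ell$ as
in Theorem \ref{class}(ii) would vanish on all products $LR$ with $L\in\cL$,
again by Cauchy--Schwarz. It would then vanish on $(u_1v_1)^2=u_1^2v_1^2$,
although $u_1v_1\notin\cL$. So no such functional exists, and
$\gamma=1/2$.\qed

\bigskip
\noindent{\bf Proof of Proposition \ref{exotic}.}\quad At a common zero, the
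five numbers $x_i$ have the same absolute value and add up to zero. They must
all vanish.

We use a functional due to Grigoriev (2001) and Laurent (2003). For a quartic
monomial in five free variables $x_i$, let $\ell$ equal $1$, $-1/4$ or $3/8$
when the number of odd exponents is $0$, $2$ or $4$. A cubic monomial has one or
three odd exponents. The value of $\ell$ on its product with $x_1+\dots+x_5$ is
accordingly $1-4\cdot\frac14=0$ or $-3\cdot\frac14+2\cdot\frac38=0$. So $\ell$
is well defined on quartic forms in $\xi$. It vanishes on all multiples of
$x_i^2-x_j^2$.

Since $x_i^2=-\sum_{j\ne i}x_ix_j$, the ten products $x_ix_j$ with $i<j$ form a
basis of $\Sy$. In this basis $Q\mapsto\ell(Q^2)$ has matrix
$\frac54I-\frac14J+\frac58A$. Here $J$ is the matrix of ones, and $A$ indicates
disjoint pairs. Thus $A$ is the adjacency matrix of the Petersen graph. Its
eigenvalues are $3$ on the constant vector, $1$ with multiplicity five, and $-2$
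with multiplicity four. Our matrix has the corresponding eigenvalues $5/8$,
$15/8$ and $0$. It is positive semidefinite, and its four dimensional kernel
contains the four dimensional space $\cL$. Theorem \ref{class}(ii) gives
$\gamma=1$.\qed

\bigskip
\noindent{\bf Proof of Proposition \ref{slow}.}\quad Put $n=2a_d$,
$s=a_d-a_{d-1}$ and $x(\tau)=(\tau^{a_1},\dots,\tau^{a_d})'$. Then $Q\in\cL$ if
and only if the polynomial $Q(x(\tau))$ has no term of degree less than $n$.

Take a list of length $N$ admissible in (\ref{omega}), with $\eta\le1$, and set
$\tau_0=\eta^{1/(2n)}$. By (\ref{trace}), the nearest element of $\cC_\cL$ is a
sum of squares of a bounded list in $\cL$. So for $0\le\tau\le\tau_0$,
$$\sum_iQ_i(x(\tau))^2=O(\eta+\tau^{2n})=O(\tau_0^{2n}).$$
All norms on polynomials of degree at most $n$ in $\tau/\tau_0$ are equivalent.
The coefficient of $\tau^w$ in $Q_i(x(\tau))$ is therefore $O(\tau_0^{n-w})$.
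Every degree $w<n$ that can occur is at most $n-s$. Hence
$\omega_\cL(\eta)=O(\tau_0^{2s})$, that is $\gamma\ge s/n$.

For the reverse inequality, let $(E_j)$ be a basis of $\cL$ and put
$g=\sum_jE_j^2+\xi_1^4$. We claim that $g$ is interior to the cone of all sums
of squares. Otherwise some nonzero functional $\ell$ is nonnegative on squares
and vanishes at $g$. By Cauchy--Schwarz, $\ell(LR)=0$ for all $L\in\cL$ and
$R\in\Sy$. Put $y_i=\ell(\xi_i^4)\ge0$. Then $y_1=0$, and $y_d=0$ because
$\xi_d^2\in\cL$. For $1<i<d$, write $2a_i=a_j+a_l$ with $j<i<l$. Since
$\xi_i^2-\xi_j\xi_l\in\cL$,
$$y_i=\ell(\xi_j^2\xi_l^2)\le(y_jy_l)^{1/2}.$$
If $\max_iy_i$ were positive, this would fail at the smallest maximizing index.
So all $y_i$ vanish. By Cauchy--Schwarz, $\ell$ vanishes on every
$\xi_j^2\xi_l^2=(\xi_j\xi_l)^2$, and then on every product of two quadratic
monomials. Thus $\ell=0$, a contradiction.

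By the claim, there are $a>0$ and forms $R_i$ such that
$$(a\,\xi_{d-1}\xi_d)^2+\sum_iR_i^2=\sum_jE_j^2+\xi_1^4 .$$
For $0<\tau\le1$, substitute $\tau^{a_d-a_i}\xi_i$ for each $\xi_i$. This maps
$\cL$ into itself and does not increase the norm of any quadratic form. It
multiplies $\xi_1^4$ by $\tau^{2n}$, and it multiplies
$\xi_{d-1}\xi_d\notin\cL$ by $\tau^s$. After rescaling the list by a constant,
we see that $\omega_\cL(\tau^{2n})$ is at least a positive multiple of
$\tau^{2s}$. Hence $\gamma\le s/n$.\qed

\section*{References}
\begin{description}
\item[]{\sc \'Asgeirsson, L.} (1937) \"Uber eine Mittelwertseigenschaft von L\"osungen homogener linearer partieller Differentialgleichungen 2.\ Ordnung mit konstanten Koeffizienten. \textit{Mathematische Annalen} 113, 321-346.
\item[]{\sc Blekherman, G.} (2012) Nonnegative polynomials and sums of squares. \textit{Journal of the American Mathematical Society} 25, 617-635.
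\item[]{\sc Bochnak, J., Coste, M., and Roy, M.-F.} (1998) \textit{Real Algebraic Geometry.} Springer, Berlin.
\item[]{\sc Choi, M.D., Lam, T.Y., and Reznick, B.} (1995) Sums of squares of real polynomials. \textit{Proceedings of Symposia in Pure Mathematics} 58(2), 103-126.
\item[]{\sc Donoho, D.L., and Liu, R.C.} (1991) Geometrizing rates of convergence, II. \textit{Annals of Statistics} 19, 633-667.
\item[]{\sc Dovonon, P., and Renault, E.} (2013) Testing for common conditionally heteroskedastic factors. \textit{Econometrica} 81, 2561-2586.
\item[]{\sc Engle, R.F., and Kozicki, S.} (1993) Testing for common features. \textit{Journal of Business and Economic Statistics} 11, 369-380.
\item[]{\sc Engle, R.F., Ng, V.K., and Rothschild, M.} (1990) Asset pricing with a factor ARCH covariance structure: empirical estimates for treasury bills. \textit{Journal of Econometrics} 45, 213-238.
\item[]{\sc Grigoriev, D.} (2001) Complexity of Positivstellensatz proofs for the knapsack. \textit{Computational Complexity} 10, 139-154.
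\item[]{\sc Hilbert, D.} (1888) \"Uber die Darstellung definiter Formen als Summe von Formenquadraten. \textit{Mathematische Annalen} 32, 342-350.
\item[]{\sc Hirukawa, J., and Ra\"{\i}ssi, H.} (2020) Investigating linear relationships between non constant variances of economic variables. arXiv:2003.12814.
\item[]{\sc Ho, N., and Nguyen, X.} (2016) Convergence rates of parameter estimation for some weakly identifiable finite mixtures. \textit{Annals of Statistics} 44, 2726-2755.
\item[]{\sc Ingster, Yu.I., and Suslina, I.A.} (2003) \textit{Nonparametric Goodness-of-Fit Testing Under Gaussian Models.} Springer, New York.
\item[]{\sc Kotekal, S., and Kundu, S.} (2023) Optimal heteroskedasticity testing in nonparametric regression. arXiv:2310.12424.
\item[]{\sc Laurent, M.} (2003) Lower bound for the number of iterations in semidefinite hierarchies for the cut polytope. \textit{Mathematics of Operations Research} 28, 871-883.
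\item[]{\sc Pitman, E.J.G.} (1939) A note on normal correlation. \textit{Biometrika} 31, 9-12.
\item[]{\sc Reznick, B.} (1989) Forms derived from the arithmetic-geometric inequality. \textit{Mathematische Annalen} 283, 431-464.
\item[]{\sc Rigobon, R.} (2003) Identification through heteroskedasticity. \textit{Review of Economics and Statistics} 85, 777-792.
\item[]{\sc Sensier, M., and van Dijk, D.} (2004) Testing for volatility changes in U.S. macroeconomic time series. \textit{Review of Economics and Statistics} 86, 833-839.
\item[]{\sc Sturm, J.F.} (2000) Error bounds for linear matrix inequalities. \textit{SIAM Journal on Optimization} 10, 1228-1248.
\item[]{\sc Sundararajan, R.R., Pipiras, V., and Pourahmadi, M.} (2021) Stationary subspace analysis of nonstationary covariance processes: eigenstructure description and testing. \textit{Bernoulli} 27, 381-418.
\item[]{\sc Taveira Blomenhofer, A.} (2023) Unique powers-of-forms decompositions from simple Gram spectrahedra. Preprint.
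\item[]{\sc Wang, Y., and Xu, Z.} (2019) Generalized phase retrieval: measurement number, matrix recovery and beyond. \textit{Applied and Computational Harmonic Analysis} 47, 423-446.
\end{description}

\newpage
\section{Tables}

\begin{table}[h]
\begin{center}
\caption{\small All systems of linear relations for two variables, up to a linear
change of variables. The rate is for unrestricted paths, and a rate of $1$ means
that the system is not testable. The last column tells whether a nontrivial
exact test exists when the constants are specified.}
\label{tab}
\medskip
\begin{tabular}{|l|c|c|c|}
\hline
Quantities held constant & $\gamma$ & Rate & Exact test\\
\hline
$\sigma_{1t}^2$ & $1$ & $T^{-1/4}$ & yes\\
$\sigma_{1t}^2,\ \sigma_{2t}^2$ & $1$ & $T^{-1/4}$ & yes\\
$\sigma_{1t}^2,\ \sigma_{2t}^2,\ \sigma_{12,t}$ & $1$ & $T^{-1/4}$ & yes\\
$\sigma_{2t}^2,\ \sigma_{12,t}$ & $1/2$ & $T^{-1/8}$ & yes\\
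$\sigma_{2t}^2-\sigma_{1t}^2,\ \sigma_{12,t}$ & $0$ & $1$ & yes\\
$\sigma_{2t}^2-\sigma_{1t}^2$ & $0$ & $1$ & yes\\
$\sigma_{2t}^2+\sigma_{1t}^2$ & $0$ & $1$ & no\\
\hline
\end{tabular}
\end{center}
\end{table}

\end{document}
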